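# High Dimensional Optimisation via Additive Models: The Cost of One More Group

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive function is a sum of $M$ components on disjoint groups of $d$ variables. Known guarantees for maximising it require at least $M$ times the number of points that resolve one component, and that number is exponential in $d$. We ask whether this product is necessary, and show that it is not. For components of bounded norm in the RKHS of any continuous kernel, a randomised algorithm pays the cost of one component only once. Up to logarithms of a covering number, each further group then costs the effective dimension of the kernel at scale $\varepsilon^2$, where $\varepsilon$ is the regret per group. This is at most $\varepsilon^{-2}$ for every kernel. We prove that this cost per group is optimal up to the same logarithms, and that deterministic algorithms with exact evaluations must pay the full product. For Matérn kernels we determine the query complexity, up to powers of $\log(1/\varepsilon)$, for every number of groups and every noise level.

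## 1 Introduction

Many tuning and design problems ask for the maximum of a function $f$ of $D$ variables that can only be evaluated point by point, at high cost. Kandasamy, Schneider and Póczos (2015) proposed modelling $f$ as a sum of $M$ components on disjoint groups of $d$ variables. Their bound on the information gain is $M$ times a quantity exponential in $d$. The product looks unavoidable: there are $M$ unrelated functions to search, and each query returns one number.

We ask whether optimising $M$ components really is $M$ times as hard as optimising one. More exactly, *how many queries does one more group cost?*

The answer involves two quantities, both depending on the target regret $\varepsilon$ per group. **The first is the number $K$ of points that resolve one component.** It is typically exponential in $d$. **The second is the effective dimension $A$ of the kernel at scale $\varepsilon^2$.** It never exceeds $\min\{K,\varepsilon^{-2}\}$. Write $\eta^2$ for the noise variance. **Our contributions** are as follows.

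1. We give an algorithm, Add-Sweep, that attains simple regret $O(M\varepsilon)$ with
$$\tilde O\big(M(1+A)+K(1+\eta^2/\varepsilon^2)\big)$$
queries, for any continuous kernel shared by the groups.
2. We show that the terms $MA$ and $K\eta^2/\varepsilon^2$ are necessary for every kernel, up to logarithms, once $A$ exceeds an absolute constant. The remaining term $K$ is necessary for Matérn kernels.
3. We show that randomisation is essential. Deterministic algorithms without noise, and fixed designs at any noise level, need $\Omega(MK)$ queries.
4. We show that the cost per group is still $\tilde O(\varepsilon^{-2})$ when each group has its own kernel.

## 2 Related Work

Guarantees for additive kernels have mostly been derived from the information gain or the posterior variance (Kandasamy et al., 2015; Rolland et al., 2018; Mutný and Krause, 2018). The arXiv version of the first paper records an error in its regret proof, and we do not use that proof. The sharpest general simple regret bounds of this type that we know are for maximum variance reduction (Vakili et al., 2021; Iwazaki and Takeno, 2025). That method is a fixed design, so by Theorem 5 it needs $\Omega(MK)$ queries however it is analysed. Cai and Pu (2022) find the minimax cumulative regret for additive Hölder functions, a different class and criterion.

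For a single component, Bull (2011) found the noiseless Matérn rate and showed that randomisation does not improve it. Scarlett et al. (2017) gave noisy lower bounds for the standard kernels, and Ma and Scarlett (2026) did so for all continuous kernels. The noise term in Theorem 4 is essentially their argument, and our Lemma 12 is a biorthogonal version of their construction. The effective dimension is used in kernel bandits by Camilleri et al. (2021), among others.

Two other lines of work are closest to ours. Black-peg Mastermind is the maximisation of a sum of $M$ indicator functions, and Martinsson and Su (2024) solve it for $M$ colours with $O(M)$ queries. There each component is a single spike of known height. In approximation theory, Mathé (1991) and Kunsch (2018) show that random *linear measurements* beat deterministic ones for uniform approximation, and can remove the curse of dimension. An optimiser has only point evaluations. Our results show that point evaluations of a long sum achieve the same gain.

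We also use weighing designs (Hotelling, 1944), simultaneous random perturbations (Spall, 1992), multilevel Monte Carlo (Heinrich, 1998), and the exchangeability analysis of ridge regression (Mourtada and Rosasco, 2022). The first bound of Theorem 4 adapts an adaptive sensing argument (Arias-Castro et al., 2013). Lemma 13 borrows the idea of disjoint recovery sets from coding theory (Fazeli et al., 2015).

| | Any kernel | Matérn, fixed $\nu$ and $d$ |
|---|---|---|
| One group, $\eta=0$ | $O(K)$ | $\Theta(\varepsilon^{-d/\nu})$ |
| $M$ groups, deterministic with $\eta=0$, or fixed design | $\Omega(MK)$ | $\Omega(M\varepsilon^{-d/\nu})$ |
| $M$ groups, Add-Sweep | $\tilde O\big(M(1+A)+K(1+\eta^2/\varepsilon^2)\big)$ | $\tilde\Theta\big(M\varepsilon^{-\frac{2d}{2\nu+d}}+\varepsilon^{-\frac d\nu}(1+\eta^2/\varepsilon^2)\big)$ |

*Table 1. Queries needed for simple regret of order $M\varepsilon$.*

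Section 3 sets up the problem, Section 4 gives the algorithm and the theorems, and Section 5 treats the two standard kernels. The theorems are proved in Appendix B.

## 3 Problem Statement & Set up

Let $\mathcal Z=[0,1]^d$, and let $\kappa$ be a continuous kernel on $\mathcal Z$ with $\kappa(z,z)\le1$. Write $\mathcal H$ for its reproducing kernel Hilbert space (RKHS) and $\phi(z)=\kappa(z,\cdot)$. We use $\|\cdot\|$ for RKHS and operator norms and $|\cdot|$ for Euclidean norms. Unless stated otherwise, $c$ and $C$ are absolute positive constants.

**Key structural assumption:** The objective on $\mathcal Z^M=[0,1]^D$ belongs to
$$\mathcal F_M=\Big\{f(x)=\sum_{j=1}^Mf^{(j)}(x^{(j)})\;:\;\sum_{j=1}^M\|f^{(j)}\|^2\le M\Big\}.$$
This is the ball of radius $\sqrt M$ for the additive kernel. It contains every sum of $M$ components of norm at most one. The decomposition and the kernel are known. We work in the worst case over this class, whereas Kandasamy et al. (2015) draw $f$ from a Gaussian process.

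A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\eta^2)$ noise, where $\eta\ge0$ is known. After at most $T$ queries the algorithm recommends $\hat x$ and incurs simple regret $S_T=\max f-f(\hat x)$. Let $N_M(\varepsilon)$ be the least $T$ for which some adaptive randomised algorithm has $\mathbb ES_T\le M\varepsilon$ for every $f\in\mathcal F_M$.

**Definition 1.** For a tuple $Z\in\mathcal Z^n$ with Gram matrix $G_Z$, set
$$\Gamma(\lambda)=\sup_{n\ge1}\ \sup_{Z\in\mathcal Z^n}\operatorname{tr}\big[G_Z(G_Z+n\lambda I)^{-1}\big].$$
For $\varepsilon\in(0,1]$, let $\Omega\subset\mathcal Z$ be a smallest set such that every $\phi(z)$ is within $\varepsilon/2$ of $\phi(\Omega)$. Define
$$A=\Gamma(\varepsilon^2),\qquad K=\min\{k\in[1,\infty):\Gamma(\varepsilon^2/k)\le k\},\qquad\Lambda=\log(e|\Omega|/\varepsilon^2).$$

The notation $\tilde O$ hides powers of $\Lambda$. For the squared exponential (SE) and Matérn kernels, $\Lambda=O(d\log(2d/\varepsilon))$. None of $A$, $K$, $\Lambda$ depends on $M$.

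**Observation 2.** *The function $\Gamma(\lambda)$ is nonincreasing, and $\lambda\Gamma(\lambda)$ is nondecreasing and at most $1$. If every $\phi(z)$ is within $\delta$ of a fixed subspace of dimension $k$, then*
$$\lambda\Gamma(\lambda)\le k\lambda+\delta^2.\tag{1}$$
*Hence $A\le\min\{K,\varepsilon^{-2}\}$ and $K\le2|\Omega|$. If $K>1$, then $\Gamma(\varepsilon^2/K)=K$.*

*Proof.* Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $G_Z/n$. Then $\lambda$ times the trace equals $\sum_i\lambda s_i/(s_i+\lambda)$, which gives both monotonicity claims. Each term is at most $\min\{\lambda,s_i\}$. Also $\sum_is_i\le1$ and $\sum_{i>k}s_i\le\delta^2$, which gives the two upper bounds. Applying (1) to the span of $\phi(\Omega)$ gives $K\le2|\Omega|$. The monotonicity claims make $\Gamma$ continuous, so the minimum is attained, with equality if $K>1$. ∎

Two obvious strategies fall short. Optimising the groups in turn costs order $MK$ queries even without noise. Moving all groups at random and treating the others as noise produces variance as large as order $M$, for which the standard bounds are no better. We will instead separate scales. At coarse scales the interference between groups is large, but there are few directions to learn. At fine scales there are many directions, but the interference at a typical point is small.

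## 4 Algorithm

The algorithm has two parts. The first estimates all components at once and is accurate at most points of a given distribution. The second detects where the estimates are unreliable and repeats the first part on those points.

### 4.1 Inference on Additive Functions

It suffices to estimate $g^{(j)}=f^{(j)}-f^{(j)}(0)$. Put $\bar\phi(z)=\phi(z)-\phi(0)$ and $\bar\kappa(z,z')=\langle\bar\phi(z),\bar\phi(z')\rangle$, so that $g^{(j)}(z)=\langle f^{(j)},\bar\phi(z)\rangle$.

Given $Z=(z_1,\dots,z_m)$ and signs $s\in\{\pm1\}^M$, a *sweep* makes two queries for each $i$. The first places the groups with $s_j=1$ at $z_i$ and the others at $0$. The second reverses these roles. The difference of the answers is
$$Y_i(Z,s)=\sum_js_jg^{(j)}(z_i)+\mathcal N(0,2\eta^2).$$

We use $L=1+\lceil\log_2K\rceil$ levels. For $\ell=1,\dots,L$ set
$$\lambda_\ell=2^{1-\ell}\varepsilon^2,\qquad\Gamma_\ell=1+\Gamma(\lambda_\ell),\qquad m_\ell=\lceil16L\Gamma_\ell\rceil.$$
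Let $R_\ell$ be the least power of two that is at least $\max\{1,\ LM\lambda_\ell/\varepsilon^2,\ \eta^2/\varepsilon^2\}$.

Given designs $Z_\ell=(z_{\ell,i})_i\in\mathcal Z^{m_\ell}$, define the ridge weights and residuals
$$w_\ell(z)=\big(\bar\kappa(Z_\ell,Z_\ell)+(m_\ell+1)\lambda_\ell I\big)^{-1}\bar\kappa(Z_\ell,z),\qquad r_\ell(z)=\bar\phi(z)-\sum_iw_{\ell,i}(z)\bar\phi(z_{\ell,i}).$$

Level $\ell$ uses a list $\mathcal S_\ell$ of $R_\ell$ sign vectors. For $\ell=1$ these are the rows of a Hadamard matrix of order $R_1\ge M$, cut to their first $M$ entries. For $\ell\ge2$ they are independent and uniform. One *pass* computes
$$\hat g^{(j)}(z)=\sum_{\ell=1}^L\frac1{R_\ell}\sum_{s\in\mathcal S_\ell}s_j\Big[w_\ell(z)^\top Y(Z_\ell,s)-w_{\ell-1}(z)^\top Y(Z_{\ell-1},s)\Big].\tag{2}$$
Each $Y$ is a fresh sweep, and terms with index $0$ are omitted. The same sweeps serve every $j$ and every $z$.

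### 4.2 The Add-Sweep Algorithm

The variance of (2) depends on $f$ and can be large at some points. Its distribution is symmetric, however, so agreement among repeated passes certifies an estimate.

> **Algorithm 1: Add-Sweep**
>
> Set $q=\lceil20\Lambda\rceil$. Let $U=\{1,\dots,M\}\times\Omega$ be the set of open pairs.
>
> Repeat $q$ times, stopping early if $U$ is empty:
>
> 1. Draw each entry of $Z_1,\dots,Z_L$ independently, as the point $z$ of a uniformly random pair $(j,z)\in U$.
> 2. Run $q$ independent passes with these designs.
> 3. Remove $(j,z)$ from $U$ if $\|r_L(z)\|\le8\varepsilon$ and some closed interval of length $64\varepsilon$ contains at least $3q/4$ of the values $\hat g^{(j)}(z)$. Record its midpoint as $\mu^{(j)}(z)$.
>
> Set $\mu^{(j)}(z)=0$ for pairs still open. Recommend $\hat x^{(j)}\in\arg\max_{z\in\Omega}\mu^{(j)}(z)$ for each $j$.

### 4.3 Main Theoretical Results

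Our first theorem bounds the cost of Add-Sweep.

**Theorem 3.** *For every kernel as in Section 3 and all $M\ge1$, $\eta\ge0$ and $\varepsilon\in(0,1]$, Add-Sweep has $\mathbb ES_T\le85M\varepsilon$ on $\mathcal F_M$ and uses*
$$T\le C\Lambda^5\Big[M(1+A)+K\big(1+\eta^2/\varepsilon^2\big)\Big]$$
*queries.*

At level $\ell$ the interference at a typical point has variance of order $M\lambda_\ell$. Averaging it away takes about $M\lambda_\ell/\varepsilon^2$ sweeps of about $\Gamma(\lambda_\ell)$ points each. Since $\lambda\Gamma(\lambda)$ is nondecreasing, this product is at most $MA$ at every level. The proof is in Appendix B.1.

**Theorem 4.** *For every such kernel and all $M\ge1$, $\eta\ge0$ and $\varepsilon\in(0,1]$:*

1. *If $A\ge2^{15}$, then $N_M(\varepsilon/400)\ge cMA/\Lambda$.*
2. *If $K\ge2^{15}$, then $N_M(\varepsilon/400)\ge cK\eta^2/\varepsilon^2$.*

Thus, when $A\ge 2^{15}$, the cost per group for large $M$ is $A$, up to powers of $\Lambda$ and a constant rescaling of $\varepsilon$. If also $\eta\ge\varepsilon$, the two theorems match in this sense for every $M$, and they give
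$$N_M(85\varepsilon)\le C\Lambda^5\big[N_1(\varepsilon/400)+M/\varepsilon^2\big].$$

Next we show that the gain requires randomisation. Call an algorithm *rigid* if, when run on $f=0$, it almost surely makes one fixed sequence of queries. Every deterministic algorithm is rigid when $\eta=0$. This includes GP-UCB, Add-GP-UCB and expected improvement with fixed initial points and tie-breaking. Every fixed design is rigid at any noise level.

**Theorem 5.** *If $K\ge128$, every rigid algorithm with $T\le MK/128$ has $\mathbb ES_T\ge M\varepsilon/8$ for some $f\in\mathcal F_M$.*

For comparison, $\lceil2K\rceil$ fixed exact evaluations optimise a single component to within $3\varepsilon$ (Appendix A). For deterministic algorithms, then, $M$ groups are indeed at least of order $M$ times as hard as one. Theorems 4 and 5 are proved in Appendix B.2.

Sweeps rely on a shared kernel. Our last theorem removes this requirement, at the price of a larger one-off cost.

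**Theorem 6.** *Let each group have its own continuous kernel, bounded by $1$, and measure each $\|f^{(j)}\|$ in the corresponding RKHS. Suppose each kernel has a set $\Omega$ as in Definition 1 with at most $\omega$ points. Then a nonadaptive randomised algorithm has $\mathbb ES_T\le CM\varepsilon$ on $\mathcal F_M$ with*
$$T\le C\,\frac{\log(2\omega)}{\varepsilon^2}\Big[M+\frac{\omega^6(1+\eta^2)^2}{\varepsilon^4}\Big].$$

The proof, in Appendix B.3, shows that for large $M$ a sum of many values of each component can be measured with a constant number of queries per group.

### 4.4 Practical Considerations

**Computation:** Add-Sweep solves linear systems and searches $\Omega$ separately for each group. It never maximises a function of $D$ variables.

**When the gain appears:** Up to logarithms, the bound of Theorem 3 is smaller than $MK$ by the factor $\min\{K/(1+A),\ M/(1+\eta^2/\varepsilon^2)\}$. The gain therefore needs many groups or little noise. For fixed $M$ and fixed $\eta>0$, the noise term dominates as $\varepsilon\to0$.

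**Constants:** We have not optimised the constants or the power of $\Lambda$, and we report no experiments.

## 5 Examples

In this section constants may depend on the parameters that are held fixed.

### 5.1 Matérn Kernels

**Corollary 7.** *Fix $d$ and a Matérn kernel of smoothness $\nu>0$. For all sufficiently small $\varepsilon$, uniformly in $M\ge1$ and $\eta\ge0$,*
$$N_M(\varepsilon)=\tilde\Theta\Big(M\varepsilon^{-\frac{2d}{2\nu+d}}+\varepsilon^{-\frac d\nu}+\eta^2\varepsilon^{-2-\frac d\nu}\Big),$$
*where only powers of $\log(1/\varepsilon)$ are hidden. Rigid algorithms need $\Omega(M\varepsilon^{-d/\nu})$ queries.*

For instance, with $d=10$, $\nu=5/2$ and $\eta=0$, the product $M\varepsilon^{-4}$ becomes $M\varepsilon^{-4/3}+\varepsilon^{-4}$.

*Proof.* We use two standard facts. Every $\phi(z)$ is within $Ck^{-\nu/d}$ of the span of the features of a regular grid of $k$ points (Wu and Schaback, 1993). The RKHS on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm (Wendland, 2005).

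The first fact and (1) give $\Gamma(\lambda)\le C\lambda^{-d/(2\nu+d)}$ for $\lambda\le1$.

For the converse, place in each of $k$ grid cells a rescaled smooth bump $\psi_a$ of height one, with disjoint supports. Then $\|\sum_a\theta_a\psi_a\|^2\le Ck^{2\nu/d}|\theta|^2$. This follows by scaling for integer Sobolev orders, and by interpolation for the others. So every $\theta$ has an interpolant of this norm at the cell centres, and the Gram matrix of the centres is at least $ck^{-2\nu/d}I$. Taking $k\asymp\lambda^{-d/(2\nu+d)}$ gives $\Gamma(\lambda)\ge ck$.

Hence $A\asymp\varepsilon^{-2d/(2\nu+d)}$ and $K\asymp\varepsilon^{-d/\nu}$. Since $\phi$ is Hölder continuous, $\Lambda=O(\log(1/\varepsilon))$. Theorems 3–5 now give every claim except $N_M(\varepsilon)\ge c\varepsilon^{-d/\nu}$.

For this last bound we follow Bull (2011). Take $f^{(j)}=ck^{-\nu/d}\psi_{a_j}$, with the $a_j$ independent and uniform. Fix the other components, the noise and the algorithm's seed, and run the algorithm with $f^{(j)}$ replaced by $0$. Its queries and recommendation meet at most $T+1$ supports in group $j$. If they miss the support of $\psi_{a_j}$, the true run is identical and loses $ck^{-\nu/d}$ in that group. Taking $k\asymp T+1$ with $k\ge2(T+1)$ gives average regret at least $cM(T+1)^{-\nu/d}$. ∎

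### 5.2 The Squared Exponential Kernel with Large Groups

**Corollary 8.** *Let $\kappa(z,z')=\exp(-|z-z'|^2/2h^2)$ with $h$ fixed. For all $d$, $\eta\ge0$ and $\varepsilon\in(0,1]$,*
$$\limsup_{M\to\infty}\frac{N_M(\varepsilon)}M\le\frac{Cd\log(2d/\varepsilon)}{\varepsilon^2}.$$
*For large $d$ and every $M$, a rigid algorithm needs $Me^{cd}$ queries to guarantee $\mathbb ES_T<M/16$.*

*Proof.* Since $\|\phi(z)-\phi(z')\|\le|z-z'|/h$, we have $|\Omega|\le(1+\sqrt d/(h\varepsilon))^d$. Theorem 6 gives the first claim.

By the Gilbert–Varshamov bound, the cube has at least $e^{d/8}$ vertices at pairwise squared distance at least $d/4$. Keep $k=\lfloor\min\{e^{d/8},\tfrac12e^{d/(8h^2)}\}\rfloor$ of them. Their Gram matrix is at least $I/2$ by diagonal dominance, so $\Gamma(\lambda)\ge k/(1+2k\lambda)$. With $\varepsilon=1/2$, the inequality $K\ge\Gamma(\varepsilon^2/K)$ then gives $K\ge k/2$. Apply Theorem 5. ∎

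## 6 Conclusion

**Summary:** With a shared kernel, the cost of resolving a component is paid once. Each further group costs about $\Gamma(\varepsilon^2)\le\varepsilon^{-2}$ queries, and this is optimal up to logarithms. For Matérn kernels, randomisation does not improve the noiseless rate for one group, but it gives a polynomial gain for many. For the SE kernel the gain is exponential in $d$.

**Future Work:** Sweeps place many groups at poor points, so our method does not give an optimal cumulative regret. For general kernels with $\eta<\varepsilon$, we have determined the cost per group but not the one-off cost. The best one-off cost for unequal kernels is also open.

## A Some Auxiliary Material

We use the restricted invertibility theorem in the following form. It is Theorem 2 of Spielman and Srivastava (2012), applied to the standard basis with their parameter equal to $1/2$.

**Lemma 9.** *A nonzero matrix $X$ with $n$ columns has a set of at least $\lfloor\|X\|_F^2/(4\|X\|^2)\rfloor$ columns whose Gram matrix is at least $\frac{\|X\|_F^2}{4n}I$.*

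The next lemma is the usual exchange argument for D-optimal designs (cf. Kiefer and Wolfowitz, 1960).

**Lemma 10.** *If $n\ge2\Gamma(\lambda)$, there are $z_1,\dots,z_n$ such that $V=n\lambda I+\sum_i\phi(z_i)\otimes\phi(z_i)$ satisfies $\langle\phi(z),V^{-1}\phi(z)\rangle\le2\Gamma(\lambda)/n$ for all $z\in\mathcal Z$.*

*Proof.* By compactness, choose the points to maximise $\det(I+G_Z/(n\lambda))=\det(V/(n\lambda))$. The numbers $t_i=\langle\phi(z_i),V^{-1}\phi(z_i)\rangle$ sum to at most $\Gamma(\lambda)$, so some $t_i\le\Gamma(\lambda)/n\le1/2$. Let $V_-=V-\phi(z_i)\otimes\phi(z_i)$.

Adding a point $z$ to $V_-$ multiplies the determinant by $1+\langle\phi(z),V_-^{-1}\phi(z)\rangle$. By maximality this factor is largest at $z=z_i$. The Sherman–Morrison formula then gives
$$\langle\phi(z),V^{-1}\phi(z)\rangle\le\langle\phi(z),V_-^{-1}\phi(z)\rangle\le\frac{t_i}{1-t_i}\le\frac{2\Gamma(\lambda)}n.\qquad∎$$

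Take $\lambda=\varepsilon^2/K$ and $n=\lceil2K\rceil$. The operator $n\lambda V^{-1}$ dominates the projection onto the orthogonal complement of the $\phi(z_i)$. So every $\phi(z)$ is within $\sqrt2\varepsilon$ of their span. Maximising the kernel interpolant at these points therefore optimises one component of norm at most one to within $2\sqrt2\varepsilon$.

## B Proofs of Results in Section 4.3

### B.1 The Upper Bound

**Lemma 11.** *Fix a level $\ell$. Let $z_0$ and the entries of $Z_\ell$ be i.i.d. from any distribution on $\mathcal Z$. There is an event $E_\ell$ with $\mathbb P(E_\ell^c)\le1/(8L)$ such that, for every $u\in\mathcal H$,*
$$\mathbb E\big[\langle u,r_\ell(z_0)\rangle^2\mathbf 1_{E_\ell}\big]\le\lambda_\ell\|u\|^2,\qquad\mathbb E\big[\|r_\ell(z_0)\|^2\mathbf 1_{E_\ell}\big]\le4\lambda_\ell\Gamma_\ell,\qquad\mathbb E\big[|w_\ell(z_0)|^2\mathbf 1_{E_\ell}\big]\le\frac1{8L}.$$

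*Proof.* Put $n=m_\ell+1$ and $\rho=n\lambda_\ell$, and write $w=w_\ell(z_0)$ and $r=r_\ell(z_0)$. Let $\Phi:\mathbb R^n\to\mathcal H$ have the centred features of $z_0$ and $Z_\ell$ as its columns, indexed from $0$. Set $G=\Phi^*\Phi$ and $B=\rho(G+\rho I)^{-1}$, so that $0\prec B\preceq I$.

Centring changes the feature matrix by rank one. Hence the $(i+1)$th singular value of $\Phi$ is at most the $i$th singular value of the uncentred matrix. It follows that
$$\operatorname{tr}(I-B)=\operatorname{tr}[G(G+\rho I)^{-1}]\le\Gamma_\ell.$$
By exchangeability, $\mathbb E(1-B_{00})\le\Gamma_\ell/n\le1/(16L)$. Let $E_\ell=\{B_{00}\ge1/2\}$. Markov's inequality gives $\mathbb P(E_\ell^c)\le1/(8L)$.

By the definition of $w$, the vector $(G+\rho I)(1,-w)$ is a multiple of $e_0$. Therefore
$$(1,-w)=Be_0/B_{00},\qquad r=\Phi Be_0/B_{00}.$$
The squared singular values of $\Phi B$ are $\rho^2s/(s+\rho)^2$, where $s$ runs over the eigenvalues of $G$. Each is at most $\rho/4$, and their sum is at most $\rho\Gamma_\ell$. Using exchangeability again,
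$$\mathbb E[\langle u,r\rangle^2\mathbf 1_{E_\ell}]\le4\,\mathbb E\langle u,\Phi Be_0\rangle^2=\frac4n\,\mathbb E|B\Phi^*u|^2\le\lambda_\ell\|u\|^2,$$
$$\mathbb E[\|r\|^2\mathbf 1_{E_\ell}]\le\frac4n\,\mathbb E\|\Phi B\|_F^2\le4\lambda_\ell\Gamma_\ell.$$
Finally, $B^2\preceq B$ gives $1+|w|^2\le1/B_{00}$. So $|w|^2\le2(1-B_{00})$ on $E_\ell$, which gives the last bound. ∎

#### Proof of Theorem 3

**Number of queries.** We have $\varepsilon^2/(2K)<\lambda_L\le\varepsilon^2/K$. Observation 2 gives $\lambda_L\Gamma(\lambda_L)\le\varepsilon^2$, and hence
$$\Gamma_\ell\le3K,\qquad\lambda_\ell\Gamma_\ell\le\varepsilon^2(1+A),\qquad\lambda_L\Gamma_L\le2\varepsilon^2,\qquad L\le3\Lambda.\tag{3}$$
The number of queries in one pass is at most
$$4\sum_\ell m_\ell R_\ell\le CL\sum_\ell\Gamma_\ell\Big(1+\frac{\eta^2}{\varepsilon^2}+\frac{LM\lambda_\ell}{\varepsilon^2}\Big)\le CL^3\Big[K\Big(1+\frac{\eta^2}{\varepsilon^2}\Big)+M(1+A)\Big].$$
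There are at most $q^2\le C\Lambda^2$ passes, which gives the stated bound on $T$.

**One pass.** Fix $f\in\mathcal F_M$ and condition on the designs. In (2), the contributions of group $j$ telescope to the *centre*
$$g^{(j)}(z)-\langle f^{(j)},r_L(z)\rangle.$$
At level $1$ the other groups cancel, because Hadamard columns are orthogonal. What remains is
$$\sum_{\ell\ge2}\frac1{R_\ell}\sum_{s\in\mathcal S_\ell}\sum_{k\ne j}s_js_k\,\langle f^{(k)},r_{\ell-1}(z)-r_\ell(z)\rangle,$$
plus a noise term. Given the signs, the noise term is a centred Gaussian whose variance does not depend on them. For fixed $j$, the products $s_js_k$ are independent uniform signs. So $\hat g^{(j)}(z)$ is symmetric about the centre, with variance at most
$$v(z)=\sum_{\ell\ge2}\frac1{R_\ell}\sum_k\langle f^{(k)},r_{\ell-1}(z)-r_\ell(z)\rangle^2+\sum_{\ell\ge1}\frac{2\eta^2}{R_\ell}\big(|w_\ell(z)|^2+|w_{\ell-1}(z)|^2\big).$$

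**Progress in one round.** Condition on the earlier rounds. Draw $(j,z)$ uniformly from $U$, independently of the new designs. Apply Lemma 11 with $z_0=z$ at every level, and let $E=\bigcap_\ell E_\ell$. Then $\mathbb P(E^c)\le1/8$ and
$$\mathbb E[v(z)\mathbf 1_E]\le\sum_{\ell\ge2}\frac{2M(\lambda_{\ell-1}+\lambda_\ell)}{R_\ell}+L\cdot2\varepsilon^2\cdot\frac2{8L}\le7\varepsilon^2.$$
By (3), we also have $\mathbb E[\|r_L(z)\|^2\mathbf 1_E]\le8\varepsilon^2$. Markov's inequality shows that, with probability at least $5/8$,
$$v(z)\le64\varepsilon^2\quad\text{and}\quad\|r_L(z)\|\le8\varepsilon.$$

Suppose both inequalities hold. By Chebyshev's inequality, each pass misses the centre by more than $32\varepsilon$ with probability at most $1/16$. By Markov's inequality, more than $q/4$ passes do so with probability at most $1/4$. The pair is therefore removed with overall probability at least $\frac58\cdot\frac34>\frac13$. At termination,
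$$\mathbb E|U|\le(2/3)^qM|\Omega|.$$

**Accuracy of removed pairs.** Suppose the interval in step 3 misses the centre. Then at least $3q/4$ of the passes fall strictly on one side of the centre. By symmetry and Hoeffding's inequality, this has probability at most $2e^{-q/8}$ for each pair and each round. Otherwise,
$$|\mu^{(j)}(z)-g^{(j)}(z)|\le32\varepsilon+8\varepsilon\|f^{(j)}\|.\tag{4}$$

**Regret.** Let $J$ be the set of groups for which (4) fails at some $z\in\Omega$. Since $q\ge20\Lambda$ and $\Lambda\ge1$,
$$\mathbb E|J|\le M|\Omega|\big((2/3)^q+2qe^{-q/8}\big)\le10M|\Omega|e^{-\Lambda}\le4M\varepsilon^2.$$
Any group loses at most $2\|f^{(j)}\|$. By Cauchy–Schwarz, the groups in $J$ together lose at most $2\sqrt{M|J|}$, which has expectation at most $4M\varepsilon$.

A group outside $J$ loses at most twice the right side of (4), plus $\varepsilon\|f^{(j)}\|/2$ for the restriction to $\Omega$. Since $\sum_j\|f^{(j)}\|\le M$, these groups lose at most $80.5M\varepsilon$ in total. Hence $\mathbb ES_T\le85M\varepsilon$. ∎

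### B.2 The Lower Bounds

All three lower bounds use the following substitute for a family of disjoint bumps.

**Lemma 12.** *Let $\Gamma=\Gamma(\lambda)\ge16$ and $m=\lfloor\Gamma/16\rfloor\ge\Gamma/32$. There are points $z_1,\dots,z_m$ and functions $\psi_1,\dots,\psi_m\in\mathcal H$ with the following properties, where $\psi(z)=(\psi_a(z))_a$.*

1. *$\psi(z_a)=e_a$ for each $a$.*
2. *$\|\sum_a\theta_a\psi_a\|^2\le16|\theta|^2/(\lambda\Gamma)$ for all $\theta\in\mathbb R^m$.*
3. *$|\psi(z)|^2\le64$ for all $z\in\mathcal Z$. In particular, $\psi_a(z)>1/2$ for at most $256$ indices $a$.*

*Proof.* Choose a tuple $Z'$ whose trace in Definition 1 is at least $\Gamma/2$. Repeating all its points equally often leaves this trace unchanged, so we may assume that its length $n$ is at least $2\Gamma$. Let $Z''$ and $V$ come from Lemma 10 with this $n$. Summing over all $2n$ entries of $Z'$ and $Z''$, put
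$$W=2n\lambda I+\sum_z\phi(z)\otimes\phi(z),\qquad u(z)=W^{-1/2}\phi(z).$$
Since $W\succeq V$, we have $\|u(z)\|^2\le2\Gamma/n$ for all $z\in\mathcal Z$.

Consider the matrix whose columns are $u(z)$ for these $2n$ entries. Its operator norm is at most $1$. Its squared Frobenius norm is $\sum_is_i/(s_i+2n\lambda)$, where the $s_i$ are the eigenvalues of the Gram matrix of all $2n$ points. These dominate the eigenvalues of $G_{Z'}$, so the sum is at least $\Gamma/4$.

Lemma 9 gives $m$ columns $X=(u(z_1),\dots,u(z_m))$ with $Q=X^*X\succeq\frac\Gamma{32n}I$. Define $\psi_a=W^{-1/2}XQ^{-1}e_a$. Then $\psi(z)=Q^{-1}X^*u(z)$, which gives property 1. Moreover $\|XQ^{-1}\|^2=\|Q^{-1}\|\le32n/\Gamma$. Multiplying this by $\|W^{-1}\|\le1/(2n\lambda)$ gives property 2. Multiplying it by $\|u(z)\|^2\le2\Gamma/n$ gives property 3. ∎

#### Proof of Theorem 4, part 1

Apply Lemma 12 with $\lambda=\varepsilon^2$, so that $\Gamma=A$ and $m\ge2^{11}$. We hide a spike in a Gaussian background. Put $\beta=400\sqrt\Lambda$ and $\tau=\varepsilon/(12\beta)$. For each $j$ draw $\xi_j\sim\mathcal N(0,I_m)$, a uniform index $a_j\in\{1,\dots,m\}$ and a fair bit $b_j$, all independently. Set
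$$\theta_j=\xi_j+\beta b_je_{a_j},\qquad f^{(j)}(z)=\tau\langle\theta_j,\psi(z)\rangle.$$
Property 2 gives $\mathbb E\|f^{(j)}\|^2\le16\tau^2(m+\beta^2)/(\varepsilon^2A)\le1/9$. Hence $\mathbb P(f\notin\mathcal F_M)\le1/8$.

**The background is low.** Let $B_j=\sup_z|\langle\xi_j,\psi(z)\rangle|$. By property 2, every $\psi(z)$ is within $2/\sqrt A$ of $\psi(\Omega)$. By property 3 and the Gaussian maximal inequality,
$$\mathbb EB_j\le8\sqrt{2\log(2|\Omega|)}+2\sqrt{m/A}\le12\sqrt\Lambda.$$
So $\mathbb P(B_j>\beta/8)\le1/4$.

**Most spikes are missed.** Let $T\le mM/(32\beta^2)$. An algorithm can simulate noise, so we may take $\eta=0$, and we fix its random seed. Each query is then a linear measurement of $\theta\in\mathbb R^{Mm}$.

By Gram–Schmidt, the transcript is equivalent to $(\langle v_t,\theta\rangle)_{t\le T}$. Here $v_t$ is determined by the earlier answers, and is either zero or a unit vector orthogonal to $v_1,\dots,v_{t-1}$. Given all the indices and bits, $\theta$ is Gaussian with identity covariance and some mean $\bar\theta$. The $t$th answer then has conditional law $\mathcal N(\langle v_t,\bar\theta\rangle,|v_t|^2)$ given the past.

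Let $P_j^0$ and $P_j^1$ be the joint laws of the transcript, $a_j$ and $(a_k,b_k)_{k\ne j}$, given $b_j=0$ and $b_j=1$ respectively. Under $P_j^0$, the index $a_j$ is independent of the other variables. Write $v_{t,j}\in\mathbb R^m$ for the $j$th block of $v_t$. The chain rule gives
$$\mathrm{KL}(P_j^0\,\|\,P_j^1)=\frac{\beta^2}{2m}\,\mathbb E\Big[\sum_t|v_{t,j}|^2\,\Big|\,b_j=0\Big]\le\frac{\beta^2}m\,\mathbb E\sum_t|v_{t,j}|^2.$$
These divergences sum over $j$ to at most $\beta^2T/m$.

Let $F_j=\{\psi_{a_j}(\hat x^{(j)})>1/2\}$. Property 3 gives $P_j^0(F_j)\le256/m\le1/8$. By the Pinsker and Jensen inequalities,
$$\frac1M\sum_jP_j^1(F_j)\le\frac18+\sqrt{\frac{\beta^2T}{2mM}}\le\frac14.$$

**Regret.** Suppose that $b_j=1$, that $F_j$ fails and that $B_j\le\beta/8$. Then $f^{(j)}(z_{a_j})\ge7\tau\beta/8$ and $f^{(j)}(\hat x^{(j)})\le5\tau\beta/8$. So group $j$ loses at least $\tau\beta/4=\varepsilon/48$.

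Averaged over $j$, this event has probability at least $\frac12(1-\frac14-\frac14)=\frac14$. Every group has nonnegative loss, so
$$\mathbb E[S_T\mathbf 1\{f\in\mathcal F_M\}]\ge\Big(\frac14-\frac18\Big)\frac{M\varepsilon}{48}=\frac{M\varepsilon}{384}.$$
Averaging over the seed, some $f\in\mathcal F_M$ has $\mathbb ES_T>M\varepsilon/400$. Thus $N_M(\varepsilon/400)\ge mM/(32\beta^2)\ge cMA/\Lambda$. ∎

#### Proof of Theorem 4, part 2

We may assume $\eta>0$. Apply Lemma 12 with $\lambda=\varepsilon^2/K$, so that $\Gamma=K$, $\lambda\Gamma=\varepsilon^2$ and $m\ge2^{11}$. Take $f^{(j)}=\frac\varepsilon4\psi_{a_j}$, with the $a_j$ independent and uniform. By property 2, $\|f^{(j)}\|\le1$.

Let $P$ be the joint law of the indices and the run. Let $P_j$ be the same law with $f^{(j)}$ replaced by $0$. Under $P_j$ the run is independent of $a_j$, so property 3 gives
$$\mathrm{KL}(P_j\,\|\,P)=\frac{\varepsilon^2}{32\eta^2}\sum_t\mathbb E_{P_j}\psi_{a_j}(x_t^{(j)})^2\le\frac{2\varepsilon^2T}{\eta^2m}.$$
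Define $F_j$ as in part 1. If $T\le m\eta^2/(8\varepsilon^2)$, Pinsker's inequality gives $P(F_j)\le1/8+1/\sqrt8<1/2$. When $F_j$ fails, group $j$ loses at least $\varepsilon/8$. The average regret is therefore at least $M\varepsilon/16$. Since $m\ge K/32$, the claim follows. ∎

#### Proof of Theorem 5

Apply Lemma 12 with $\lambda=\varepsilon^2/K$. Then $m\ge8$ and $T\le Mm/4$. Put
$$\Psi(x)=(\psi(x^{(j)}))_j\in\mathbb R^{Mm},\qquad f_\theta=\tfrac\varepsilon4\langle\theta,\Psi(\cdot)\rangle.$$
By property 2, $f_\theta\in\mathcal F_M$ whenever $|\theta|^2\le M$.

Run the algorithm on $f=0$. Let $x_1,\dots,x_T$ be its queries, and let $\bar v=\mathbb E\Psi(\hat x)$. Let $\Pi$ be the orthogonal projection onto the span of $\Psi(x_1),\dots,\Psi(x_T)$ and $\bar v$.

Draw $x'=(z_{a_1},\dots,z_{a_M})$ with independent uniform indices, and put $e=\Psi(x')$. Then $|e|^2=M$, $|\mathbb Ee|^2=M/m$ and $\operatorname{Cov}(e)\preceq I/m$. Hence
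$$\mathbb E|\Pi e|^2\le\frac{M+T+1}m\le\frac M2.$$
Fix $x'$ with $|\Pi e|^2\le M/2$, and take $\theta=e-\Pi e$, so that $|\theta|^2\le M$. The function $f_\theta$ vanishes at $x_1,\dots,x_T$, so the run on $f_\theta$ has the same law as the run on $0$. Therefore $\mathbb Ef_\theta(\hat x)=\frac\varepsilon4\langle\theta,\bar v\rangle=0$. On the other hand, $f_\theta(x')=\frac\varepsilon4(M-|\Pi e|^2)\ge M\varepsilon/8$. ∎

### B.3 Groups with Different Kernels

**Lemma 13.** *Suppose each group $j$ is given a list $z_{j,1},\dots,z_{j,k}\in\mathcal Z$, with repetitions allowed. Then $4M+6k^2$ nonadaptive queries give estimates of all $M$ sums $\sum_{a=1}^kg^{(j)}(z_{j,a})$. Each estimate has centred Gaussian error of variance $2(k+1)\eta^2$.*

*Proof.* Choose a prime $p$ between $\max\{\sqrt M,k\}$ and twice that number. Identify the groups with distinct points of the plane $\mathbb F_p^2$. We use two kinds of query, in which every group not mentioned is placed at $0$.

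- For each line $\mathcal L$ of slope $a\in\{1,\dots,k\}$, place every group $i\in\mathcal L$ at $z_{i,a}$.
- For each group $j$, place every group $i\ne j$ at $z_{i,a}$ if the line through $i$ and $j$ has slope $a\in\{1,\dots,k\}$.

Subtract a fresh observation of $f(0)$ from each answer, and call the results $Y_{\mathcal L}$ and $Y_j$. Let $\mathcal L(j,a)$ be the line of slope $a$ through $j$. These lines meet only at $j$. So, apart from the noise,
$$\sum_{a=1}^kY_{\mathcal L(j,a)}-Y_j=\sum_{a=1}^kg^{(j)}(z_{j,a}).$$
The left side involves $2(k+1)$ observations. The total number of queries is $2(M+kp)\le4M+6k^2$. ∎

#### Proof of Theorem 6

We use Lemma 13 to simulate a random measurement estimator of the kind introduced by Mathé (1991).

Fix a group $j$, and pad its net to exactly $\omega$ points. Let $G$ be the Gram matrix of its centred kernel on the net, and let $g\in\mathbb R^\omega$ list the values of $g^{(j)}$ there. Put $\theta=(G+I)^{-1/2}g$ and $u_z=(G+I)^{1/2}e_z$. Then
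$$|\theta|\le\|f^{(j)}\|,\qquad|u_z|^2\le5,\qquad g^{(j)}(z)=\langle u_z,\theta\rangle.$$

**One measurement.** Draw $s$ uniformly from $\{\pm1\}^\omega$ and let $w=(G+I)^{-1/2}s$. Then $\langle s,\theta\rangle=\langle w,g\rangle$ and $\sum_z|w_z|\le\omega$.

Let $Q=\lceil\omega^2(1+\eta^2)/\varepsilon^2\rceil$, and round each entry of $Qw$ towards zero. The positive and negative parts of this integer vector are the multiplicities of two lists of net points. Pad both lists with the point $0$ to length $k=Q\omega$.

Apply Lemma 13 once to the positive lists of all groups and once to their negative lists. Subtract the results and divide by $Q$. With $8M+12k^2$ queries, each group obtains a value $Y=\langle s,\theta\rangle+\zeta$, where
$$\mathbb E|\zeta|\le\frac{2\omega\|f^{(j)}\|}Q+\eta\sqrt{\frac{8\omega}Q}\le\frac{C\varepsilon(1+\|f^{(j)}\|)}{\sqrt\omega}.$$
The first term is the rounding error and the second is the noise.

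**The estimator.** Repeat this independently $n=\lceil\log(2\omega)/\varepsilon^2\rceil$ times, and set
$$\mu^{(j)}(z)=\frac1n\sum_{i=1}^nY_i\langle s_i,u_z\rangle.$$
Since $|\langle s_i,u_z\rangle|\le\sqrt{5\omega}$, the errors $\zeta_i$ contribute at most $C\varepsilon(1+\|f^{(j)}\|)$ to the expected maximum error over the net.

The terms $\langle s_i,\theta\rangle\langle s_i,u_z\rangle$ are i.i.d. with mean $g^{(j)}(z)$. Each is a product of two sub-Gaussian variables, so its sub-exponential norm is at most $C\|f^{(j)}\|$. By Bernstein's inequality and a union bound, their averages have expected maximum error at most
$$C\|f^{(j)}\|\Big(\sqrt{\log(2\omega)/n}+\log(2\omega)/n\Big)\le C\varepsilon\|f^{(j)}\|.$$

Maximising $\mu^{(j)}$ over the net therefore loses at most $C\varepsilon(1+\|f^{(j)}\|)$ in expectation, including the discretisation error. Summing over $j$ gives $\mathbb ES_T\le CM\varepsilon$. The number of queries is at most $n(8M+12Q^2\omega^2)$, which is the stated bound. ∎
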